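# A pointwise proof of the $L^p$ rates for periodic wavelet deconvolution

Claude

*Autonomous unpublished manuscript*

**Summary.** Johnstone, Kerkyacharian, Picard and Raimondo (2004) bounded the $L^p$ risk of the WaveD estimator over Besov spaces, for a known kernel whose Fourier coefficients decay polynomially on average over dyadic blocks. Their proof uses a maxiset theorem, the Temlyakov property and the Fefferman–Stein inequality. We give a short proof that needs none of these. The risk at a single point is bounded by a sum of minima of two geometric sequences, which is evaluated and then integrated. One calculation covers the dense case, the sparse case and their boundary, with no additional logarithmic factor. We keep the original assumption that the smoothness is at least the reciprocal of the Besov integrability index. The restrictions on the third Besov index and on the threshold constant are relaxed, and $p=1$ is allowed.

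*Keywords*: Adaptive estimation; Besov space; Deconvolution; Hedberg's inequality; Meyer wavelet

## 1. The white noise deconvolution problem

Let $f$ be an unknown real function on the circle $T=\mathbb R/\mathbb Z$ and let $g\in L^1(T)$ be a known real kernel. The data are

$$
Y_n(\mathrm dt)=f*g(t)\,\mathrm dt+n^{-1/2}\,W(\mathrm dt),\qquad t\in T,\tag{1}
$$

where $W$ is Gaussian white noise and $n\geqslant2$. The Fourier coefficients $g_l$ of the kernel are assumed to be non-zero. Johnstone *et al.* (2004), referred to below as JKPR, estimate $f$ by dividing by $g_l$ in the Fourier domain and then thresholding in a Meyer wavelet basis. They measure ill-posedness by an exponent $\nu\geqslant0$ such that

$$
2^{-j}\sum_{2^j\leqslant|l|\leqslant2^{j+h}}|g_l|^{-2}\asymp2^{2j\nu},\qquad j\geqslant0\tag{2}
$$

(condition $C_\nu$). Here $h\geqslant1$ is fixed, so that the blocks cover all non-zero frequencies. Their main result, proposition 1 of that paper, bounds the $L^p$ risk by $\{\log(n)/n\}^\alpha$ over a range of Besov spaces, with one formula for $\alpha$ in the 'dense' case and another in the 'sparse' case.

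The proof in JKPR has three parts. It quotes the maxiset theorem of Kerkyacharian and Picard (2000), which relies on the unconditionality of wavelet bases in $L^p$. It establishes the Temlyakov property for weighted Haar functions and transfers it to other wavelets by the Fefferman–Stein inequality. Finally it embeds the Besov spaces in the maxiset, case by case. Wishart (2013) follows the maxiset route for dependent noise. The most direct earlier argument that we know is that of Kerkyacharian *et al.* (2007), theorem 1, for needlets. It separates the coefficients into four classes and allows any third Besov index $r\geqslant1$ away from the boundary between the two cases, but its bound is larger by a factor $\log(n)^{p-1}$.

Our aim is to obtain the full result of JKPR by elementary means. The idea is to sum over resolution levels *at a fixed point*, and to integrate only afterwards. At a point $x$, the error from level $j$ is essentially at most the smaller of the threshold, which grows geometrically with $j$, and the signal near $x$, which decays geometrically. The sum is therefore controlled by the value at which the two bounds cross. The crossing level depends on $x$, but it never has to be identified.

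The ingredients have a history. Integrating a pointwise risk bound over a Besov class is the strategy of Lepski *et al.* (1997) for kernel estimators; see also Kerkyacharian and Picard (2002) and, for density deconvolution, Lepski and Willer (2019). The summation device is that of Hedberg (1972). Its form for sequences appears in Brezis and Mironescu (2001), who credit F. Oru, and Johnsen and Sickel (2007) used it to simplify the proof of Sobolev embeddings. Deterministic thresholding inequalities like our inequality (16) go back to Donoho *et al.* (1995) and Delyon and Juditsky (1996). What we contribute is their combination into a proof of the JKPR rates. The maxiset theorem itself is neither used nor reproved.

Section 2 collects notation and Section 3 defines the estimator. The results are stated in Section 4. The rates are proved in Appendices A.1 and A.2, and boxcar blur is treated in Appendix A.3. Appendix B supplies the one standard fact about Besov spaces that we need.

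## 2. Preliminaries

Throughout,

$$
\varepsilon=\{\log(n)/n\}^{1/2},\qquad \gamma=\nu+\tfrac12 .
$$

Constants $C$ may depend on the kernel, the wavelet and the fixed parameters, including the radius $M$ below. They do not depend on $n$, $j$, $k$, $x$ or $f$.

### 2.1. Boxcar blur and badly approximable numbers

The periodized boxcar $(2a)^{-1}\mathbb I_{[-a,a]}$ has $g_0=1$ and $g_l=\sin(2\pi la)/(2\pi la)$ for $l\neq0$. Let $d(x)$ be the distance from $x$ to the nearest integer. The number $a$ is *badly approximable* (BA) if $\inf_{l\geqslant1}l\,d(la)>0$. This is equivalent to $a$ being irrational with bounded continued fraction elements (Khinchin (1997), theorem 23), which is the definition in JKPR.

### 2.2. Periodized Meyer wavelets

Let $\psi$ be the Meyer wavelet (Meyer, 1992) and put $\hat\psi(\omega)=\int\psi(x)\exp(-2\pi\mathrm i\omega x)\,\mathrm dx$. The function $\hat\psi$ is at least twice continuously differentiable, is bounded by 1 in modulus and vanishes unless $\frac13<|\omega|<\frac43$. In particular $|\psi(x)|\leqslant C(1+|x|)^{-2}$. Set

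$$
\Psi_{jk}(x)=\sum_{m\in\mathbb Z}2^{j/2}\psi\{2^j(x+m)-k\},\qquad j\geqslant0,\quad 0\leqslant k<2^j,
$$

and define $\Phi_{jk}$ in the same way from the scaling function. For fixed $j_0\geqslant 0$, the $\Phi_{j_0k}$ and the $\Psi_{jk}$ with $j\geqslant j_0$ are real trigonometric polynomials which form an orthonormal basis of $L^2(T)$. The decay of $\psi$ gives

$$
\sum_k|\Psi_{jk}(x)|\leqslant C2^{j/2},\qquad \|\Psi_{jk}\|_1\leqslant C2^{-j/2}.\tag{3}
$$

### 2.3. The target functions

Write $\beta_{jk}=\int_Tf\Psi_{jk}$ and $\beta_j=(\beta_{jk})_k$. For $s>0$, $1\leqslant u\leqslant\infty$ and $0<r\leqslant\infty$, the Besov ball $B^s_{u,r}(M)$ consists of the $f\in L^u(T)$ such that

$$
\|(m_j)_{j\geqslant0}\|_{\ell^r}\leqslant M,\qquad m_j=2^{j(s+1/2-1/u)}\|\beta_j\|_{\ell^u}.\tag{4}
$$

(The index $u$ is called $\pi$ in JKPR.) Every member of the space $B^s_{u,r}(T)$, defined by moduli of smoothness, lies in such a ball; see Appendix B. If $s\geqslant1/u$, condition (4) implies that

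$$
|\beta_{jk}|\leqslant M2^{-j/2}.\tag{5}
$$

We measure the size of level $j$ at the point $x$ by

$$
F_j(x)=\sum_k|\beta_{jk}|\,|\Psi_{jk}(x)|.
$$

For $1\leqslant v<\infty$, Hölder's inequality and the first bound in (3) give $F_j^v\leqslant C2^{j(v-1)/2}\sum_k|\beta_{jk}|^v|\Psi_{jk}|$. Integrating with the second bound yields $\|F_j\|_v\leqslant C2^{j(1/2-1/v)}\|\beta_j\|_{\ell^v}$, which also holds for $v=\infty$. Since $\ell^v$ norms decrease with $v$,

$$
\|F_j\|_v\leqslant C2^{-j(s-1/u+1/v)}m_j,\qquad u\leqslant v\leqslant\infty.\tag{6}
$$

Taking $v=u$ shows that the wavelet series of $f$ converges absolutely almost everywhere and in $L^1$. Its sum is $f$, because each Fourier exponential is a finite combination of basis functions, so that the sum and $f$ have the same Fourier coefficients.

## 3. The estimator in the Fourier domain

Let $e_l(t)=\exp(2\pi\mathrm ilt)$, $y_l=\int\bar e_l\,\mathrm dY_n$ and $\Psi^{jk}_l=\int_T\Psi_{jk}\bar e_l$. Then $|\Psi_l^{jk}|=2^{-j/2}|\hat\psi(2^{-j}l)|\leqslant2^{-j/2}$. The set $C_j=\{l:\Psi_l^{jk}\neq0\}$ lies in two open intervals of length $2^j$, so $|C_j|\leqslant2^{j+1}$. Parseval's identity gives $|C_j|\geqslant2^j$. Define

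$$
\hat\beta_{jk}=\sum_{l\in C_j}\frac{y_l}{g_l}\,\overline{\Psi^{jk}_l},\qquad \tau_j^2=|C_j|^{-1}\sum_{l\in C_j}|g_l|^{-2}.
$$

The statistic $\hat\beta_{jk}$ is the integral of a real trigonometric polynomial against $Y_n$. It is therefore Gaussian, with mean $\beta_{jk}$ and

$$
\operatorname{var}(\hat\beta_{jk})=n^{-1}\sum_{l\in C_j}|\Psi_l^{jk}|^2|g_l|^{-2}\leqslant2\tau_j^2/n.\tag{7}
$$

Since $C_j\subset\{l:1\leqslant|l|\leqslant2^{j+1}\}$, summing the upper bounds in condition $C_\nu$ over the blocks $0,\ldots,j$ gives

$$
\tau_j\leqslant C2^{j\nu}.\tag{8}
$$

No other consequence of $C_\nu$ will be used.

Define $\hat\alpha_k$ like $\hat\beta_{jk}$, with $\Phi_{j_0k}$ and its frequencies in place of those of $\Psi_{jk}$. The WaveD estimator is

$$
\hat f=\sum_k\hat\alpha_k\,\mathbb I(|\hat\alpha_k|\geqslant\lambda_{j_0})\,\Phi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{jk}\,\mathbb I(|\hat\beta_{jk}|\geqslant\lambda_j)\,\Psi_{jk},\tag{9}
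$$

where $j_0$ and $\eta$ are fixed and

$$
\lambda_j=\eta\tau_j\varepsilon,\qquad 2^{j_1}\asymp\{n/\log(n)\}^{1/(2\nu+1)}.\tag{10}
$$

The choice of $j_1$ says that $\varepsilon2^{j_1\gamma}\asymp1$.

## 4. Asymptotic theory

### 4.1. Rates over Besov balls

**Proposition 1.** Consider model (1) under condition $C_\nu$, or only under inequality (8). Let $1\leqslant p<\infty$, $1\leqslant u\leqslant\infty$, $s>0$ and $s\geqslant1/u$. In the *dense* case $s\geqslant\gamma(p/u-1)$, put

$$
q=\frac{\gamma p}{s+\gamma},\qquad\alpha=\frac{p-q}{2}=\frac{sp}{2(s+\nu)+1}.\tag{11}
$$

In the *sparse* case $s<\gamma(p/u-1)$, put

$$
q=\frac{\gamma p-1}{s+\gamma-1/u},\qquad\alpha=\frac{p-q}{2}=\frac{(s-1/u+1/p)p}{1+2(s+\nu-1/u)}.\tag{12}
$$

If $0<r\leqslant\max(u,q)$ and $\eta\geqslant\sqrt{8p}$, then the estimator (9)–(10) satisfies, for all $n\geqslant2$,

$$
\sup_{f\in B^s_{u,r}(M)}\mathbb E\|\hat f-f\|_p^p\leqslant C\{\log(n)/n\}^\alpha.\tag{13}
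$$

*Remark 1.* This contains proposition 1 of JKPR, which has the same estimator, the same exponents and the same condition $s\geqslant1/u$. That result assumes that $p>1$, that $\eta\geqslant2\sqrt{8\pi(p\vee2)}$ and that $r$ is at most the smaller of the two expressions for $q$ in (11) and (12). Each of these assumptions implies ours.

The kernels covered by JKPR are recovered from the following result, their proposition 2, for which we also give a short proof.

**Proposition 2.**

(a) If no $g_l$ vanishes and $|g_l|\asymp|l|^{-\nu}$ for $l\ne0$, condition $C_\nu$ holds.

(b) If $g$ is a boxcar whose half-width $a$ is BA, condition $C_\nu$ holds with $\nu=\frac32$.

### 4.2. The pointwise approach

Proposition 1 comes from a bound on the risk at one point.

**Theorem 1.** Assume inequality (8), and let $1\leqslant p<\infty$ and $\eta\geqslant\sqrt{8p}$. If $f\in B^s_{u,r}(M)$ with $s>0$ and $s\geqslant1/u$, then, for almost every $x$,

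$$
\{\mathbb E|\hat f(x)-f(x)|^p\}^{1/p}\leqslant C\varepsilon+C\sum_{j\geqslant0}\min\{F_j(x),\,\varepsilon2^{j\gamma}\}.\tag{14}
$$

*Remark 2.* The order of summation and integration matters on the boundary $s=\gamma(p/u-1)$, where $q=u<p$ and JKPR allow $r=u$. Taking the $L^p$ norm of each term in (14) separately leads to $\sum_jm_j^{u/p}$, which is not controlled by $\sum_jm_j^u$. Summing at fixed $x$ first leads to $\sum_jm_j^u$ itself. This is what replaces unconditionality and the Temlyakov property.

## Appendix A: Proofs

### A.1. Proof of theorem 1

Write $\|X\|_{L^p(P)}=(\mathbb E|X|^p)^{1/p}$. For $j\geqslant j_0$ let $\tilde\beta_{jk}$ be the coefficient of $\Psi_{jk}$ in $\hat f$. We claim that

$$
\|\tilde\beta_{jk}-\beta_{jk}\|_{L^p(P)}\leqslant C\min(|\beta_{jk}|,\varepsilon2^{j\nu})+Cn^{-1/2}\varepsilon2^{j\nu}\,\mathbb I(j\leqslant j_1).\tag{15}
$$

#### A.1.1. Proof of the claim

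If $j>j_1$, the error is $|\beta_{jk}|$. By (5) and (10) it is at most $M2^{-j/2}\leqslant C\varepsilon2^{j\nu}$, which gives (15).

For $j\leqslant j_1$, drop the indices and put $\xi=\hat\beta-\beta$. Then

$$
|\tilde\beta-\beta|\leqslant2\min(|\beta|,\lambda)+3|\xi|\,\mathbb I(|\xi|>\lambda/2).\tag{16}
$$

Indeed, the error is always at most $|\xi|+\lambda$, which settles the case $|\xi|>\lambda/2$. If $|\xi|\leqslant\lambda/2$, the error is at most $2\lambda$. It is also at most $|\beta|$: a discarded coefficient has error $|\beta|$, and a retained one has error $|\xi|\leqslant\lambda-|\xi|\leqslant|\beta|$.

By (8), the first term in (16) is bounded by the first term in (15). For the second, put $w=\tau_j\sqrt{2/n}$ and $z=\sqrt{p\log(n)}$. By (7), $|\xi|\leqslant w|Z|$ with $Z$ standard Gaussian, and $\lambda/2\geqslant wz$ because $\eta\geqslant\sqrt{8p}$. Shifting the Gaussian integral by $z$ gives

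$$
\mathbb E\{|Z|^p\,\mathbb I(|Z|>z)\}\leqslant\exp(-z^2/2)\,\mathbb E(z+|Z|)^p\leqslant Cn^{-p/2}\log(n)^{p/2}=C\varepsilon^p .
$$

So the second term in (16) has norm at most $Cw\varepsilon\leqslant Cn^{-1/2}\varepsilon2^{j\nu}$, and the claim follows.

#### A.1.2. Summation at a point

Fix $x$ at which the wavelet series converges absolutely to $f(x)$, and apply Minkowski's inequality in $L^p(P)$ to the expansion of $\hat f(x)-f(x)$.

There are finitely many scaling coefficients. Each $\hat\alpha_k$ is unbiased and Gaussian with variance at most $C/n$, and thresholding moves it by at most $\lambda_{j_0}\leqslant C\varepsilon$. Together they contribute at most $C\varepsilon$.

For the other coefficients, multiply (15) by $|\Psi_{jk}(x)|$ and sum over $k$. By the definition of $F_j$ and by (3), the first terms contribute at most $C\min\{F_j(x),\varepsilon2^{j\gamma}\}$ at level $j$. The second terms contribute, over all levels, at most

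$$
Cn^{-1/2}\sum_{j\leqslant j_1}\varepsilon2^{j\gamma}\leqslant Cn^{-1/2}\leqslant C\varepsilon .
$$

This proves (14). ∎

### A.2. Proof of proposition 1

We use Hedberg's device in the following form.

**Lemma 1.** Let $t,\gamma>0$ and $\theta=\gamma/(t+\gamma)$. For all $A,B\geqslant0$,

$$
\sum_{j\geqslant0}\min(A2^{-jt},B2^{j\gamma})\leqslant C(t,\gamma)\,A^\theta B^{1-\theta}.
$$

*Proof.* We may suppose that $A,B>0$. The two expressions agree at one real value of $j$, where both equal $A^\theta B^{1-\theta}$. On either side of that value their minimum decreases geometrically. ∎

Put

$$
v=\max(u,q),\qquad t=s-1/u+1/v,\qquad G(x)=\sup_{j\geqslant0}2^{jt}F_j(x).
$$

In the dense case $q\leqslant u$, so $t=s$. In the sparse case $q>u$, so $t=s-1/u+1/q$. In both cases $t>0$, and the definition of $q$ reads $q(t+\gamma)=\gamma p$. Thus $\theta=q/p<1$ in lemma 1.

Since $F_j(x)\leqslant2^{-jt}G(x)$, theorem 1 and lemma 1, with $A=G(x)$ and $B=\varepsilon$, give

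$$
\mathbb E|\hat f(x)-f(x)|^p\leqslant C\varepsilon^p+C\varepsilon^{p-q}G(x)^q\tag{17}
$$

for almost every $x$. To integrate this, bound the supremum in $G$ by the $\ell^v$ norm, and use $q\leqslant v$, inequality (6) and $r\leqslant v$:

$$
\|G\|_q\leqslant\|G\|_v\leqslant\big\|(2^{jt}\|F_j\|_v)_{j}\big\|_{\ell^v}\leqslant C\|(m_j)\|_{\ell^v}\leqslant C\|(m_j)\|_{\ell^r}\leqslant CM.
$$

Integrating (17) over $T$, and noting that $\varepsilon\leqslant1$, we obtain

$$
\mathbb E\|\hat f-f\|_p^p\leqslant C\varepsilon^{p-q}=C\{\log(n)/n\}^\alpha .\qquad∎
$$

### A.3. Proof of proposition 2

It is enough to show that $\sum_{L\leqslant|l|\leqslant2L}|g_l|^{-2}\asymp L^{2\nu+1}$ for integers $L\geqslant1$. In case (a) this is immediate.

In case (b) we use a standard spacing argument in place of the equidistribution lemma of Johnstone and Raimondo (2004). Put $b=2a$. As $a$ is BA, there is $c>0$ with $d(lb)\geqslant c/|l|$ for all $l\neq0$. Since $|g_l|\asymp d(lb)/|l|$, we must prove that

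$$
\sum_{L\leqslant|l|\leqslant2L}d(lb)^{-2}\asymp L^2.
$$

The points $lb$ with $|l|\leqslant2L$ include 0 and are at mutual distances at least $c/(4L)$ on $T$. The $m$th of them on either side of 0 is therefore at distance at least $mc/(4L)$ from 0. So the sum is at most $2(4L/c)^2\sum_{m\geqslant1}m^{-2}$.

For the lower bound, the pigeonhole principle gives $1\leqslant m\leqslant L$ with $d(mb)\leqslant1/L$, and hence $m\geqslant cL$. Some multiple $l=km$ lies in $[L,2L]$, and then $k\leqslant2/c$. Thus $d(lb)\leqslant k\,d(mb)\leqslant2/(cL)$, and this one term is at least $c^2L^2/4$. ∎

## Appendix B: Wavelet coefficients of Besov functions

Let $\Delta_\delta f(x)=f(x+\delta)-f(x)$, fix an integer $N>s$ and put $\rho(y)=\sup_{|\delta|\leqslant y}\|\Delta_\delta^Nf\|_u$. JKPR define $B^s_{u,r}(T)$ by requiring $y^{-s}\rho(y)$ to belong to $L^r((0,1),\mathrm dy/y)$. It is classical that condition (4) follows for some $M$ (Meyer, 1992). We include the argument for completeness.

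Define $\chi$ by $\hat\chi(\omega)=\hat\psi(\omega)\{\exp(-\pi\mathrm i\omega)-1\}^{-N}$. The expression in braces has no zero on the support of $\hat\psi$, so $|\chi(x)|\leqslant C(1+|x|)^{-2}$. The functions $X_{jk}$, built from $\chi$ as the $\Psi_{jk}$ are from $\psi$, therefore satisfy (3).

Since $\psi=\Delta^N_{-1/2}\chi$, we have $\beta_{jk}=\int_T(\Delta^N_\delta f)X_{jk}$ with $\delta=2^{-j-1}$. For $u<\infty$, Hölder's inequality and (3) give

$$
\sum_k|\beta_{jk}|^u\leqslant C2^{-j(u-1)/2}\int_T|\Delta_\delta^Nf|^u\sum_k|X_{jk}|\leqslant C2^{j(1-u/2)}\rho(2^{-j-1})^u.
$$

Thus $m_j\leqslant C2^{js}\rho(2^{-j-1})$. For $u=\infty$ the same bound follows directly from (3). As $\rho$ is non-decreasing, $m_j\leqslant Cy^{-s}\rho(y)$ for $2^{-j-1}\leqslant y\leqslant2^{-j}$. Hence $\|(m_j)\|_{\ell^r}$ is at most a constant times the norm of $y^{-s}\rho(y)$ in $L^r((0,1),\mathrm dy/y)$. ∎
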